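# DOES THE JOINT SPECTRUM DETERMINE A CONVEX SET?

Claude

*Autonomous unpublished manuscript*

In [1] Tsirel'son associated with a convex GB-compact set $V$ in Hilbert space its joint spectrum, the random convex subset of $\mathbf R^k$ traced out by $k$ independent realizations of the Gaussian process on $V$. He showed that the mean volume of the spectrum is, up to normalization, the $k$-th thickness of $V$. This extracts one number from the distribution of the spectrum. We ask whether, for a fixed $k$, the whole distribution determines $V$ up to a linear isometry. For a polytope whose vertices have distinct norms it does, already with $k=2$ and whatever the dimension. The same holds for a typical finite-dimensional convex compact set, in the sense of Baire category. With $k=4$ it holds for the closed convex hull of any compact GB-set whose points have distinct norms, which covers the convex hull of Brownian motion. However, no $k$ serves for all sets. Uniqueness fails in dimension $k+1$, and in higher dimensions it fails even for bodies with analytic boundary. We also find the exact order of the largest Gromov–Hausdorff distance between two sets with identically distributed spectra: it is $k^{-1/2}$ times the first thickness.

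The notation follows [1]. We take $E_0=\ell_2$ and $E=\mathbf R^\infty$, with the standard Gaussian measure $\gamma$ on $E$, and write $\langle\theta,x\rangle=\sum\theta_ix_i$. The space $\mathbf R^n$ is regarded as a subspace of $E_0$. A GB-set is a subset of $E_0$ on which the process $\langle\theta,x\rangle$ has a bounded version. The letters $V,V'$ denote nonempty convex GB-compact sets. For independent $x_1,\dots,x_k$ with distribution $\gamma$, let $S_k(V)$ be the closure of the joint spectrum
$$\operatorname{spec}(x_1,\dots,x_k|V)=\{(\langle\theta,x_1\rangle,\dots,\langle\theta,x_k\rangle):\theta\in V\}.$$
By Corollary 3 of [1], $\theta$ may be restricted here to a countable dense subset of $V$. Let $s_V(x)$ be the supremum of $\langle\theta,x\rangle$ over that subset. Then the support function of $S_k(V)$ is $u\mapsto s_V(u_1x_1+\dots+u_kx_k)$, and the first thickness is $\mathcal M_1(V)=\mathbf E s_V$. If $V\subset\mathbf R^n$, then $S_k(V)=AV$, where $A$ is a standard Gaussian $k\times n$ matrix. The Hausdorff and Gromov–Hausdorff distances are denoted by $d_H$ and $d_{GH}$.

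We call $V$ and $V'$ *$k$-isospectral* if $S_k(V)$ and $S_k(V')$ have the same distribution. They are then $j$-isospectral for all $j<k$. We call them *congruent* if a linear isometry between their closed linear spans takes one onto the other. Congruent sets are $k$-isospectral for every $k$. The set $V$ is *$k$-determined* if every $V'$ that is $k$-isospectral to it is congruent to it. Note that the competitor $V'$ is arbitrary, and may be infinite-dimensional.

**Theorem 1.** *Every convex polytope whose vertices have pairwise distinct norms is $2$-determined.*

**Corollary 1.** (a) *If $V$ is any convex polytope, then $V-\theta$ is $2$-determined for all $\theta$ outside finitely many hyperplanes.*

(b) *For every $n$, the $2$-determined sets form a dense $G_\delta$ in the space of convex compact subsets of $\mathbf R^n$ with the metric $d_H$.*

**Theorem 2.** *Let $T\subset E_0$ be a compact GB-set whose points have pairwise distinct norms. Then the closed convex hull of $T$ is $4$-determined.*

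The next theorem shows that some hypothesis is needed in Theorems 1–2, and that Corollary 1(a) does not extend from polytopes to all convex bodies.

**Theorem 3.** *Let $k\ge2$.*

(a) *Every $V\subset\mathbf R^k$ is $k$-determined.*

(b) *In $\mathbf R^{k+1}$ there are two origin-symmetric polytopes that are $k$-isospectral and not congruent.*

(c) *In $\mathbf R^{(k+1)(k+2)}$ there is a convex body none of whose translates in that space is $k$-determined.*

(d) *Let $m>k(k+1)/2$ and $m\equiv1\pmod 4$. In dimension $2^m$ there are two origin-symmetric convex bodies that are $k$-isospectral and not congruent, and whose support functions are fourth roots of quartic polynomials. Their boundaries are real-analytic and positively curved.*

**Theorem 4.** *There is an absolute constant $C$ such that any $k$-isospectral $V,V'$ satisfy*
$$d_{GH}(V,V')\le C\,\mathcal M_1(V)/\sqrt k .$$
*For every $k\ge1$ there are $k$-isospectral origin-symmetric convex bodies in $\mathbf R^{6k}$ with*
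$$d_{GH}(V,V')\ge \mathcal M_1(V)/(600\sqrt k).$$

REMARK 1. The number 2 in Theorem 1 cannot be lowered. Circumscribe an octagon $V$ about the unit circle, with outer normals along the four coordinate half-axes and one further normal inside each quadrant. Choose the eight angles between consecutive normals to be distinct, so that the vertices have distinct norms. Obtain a second circumscribed octagon $V'$ by reflecting the further normals of the first and third quadrants in the diagonal. Then $s_{V'}=s_V\circ\phi$, where $\phi$ interchanges the coordinates in these two quadrants and is the identity elsewhere. The map $\phi$ is odd and preserves the Gaussian measure, so the octagons are $1$-isospectral. They are not congruent, since the norms of their vertices occur in different cyclic orders.

REMARK 2. Write $A=(AA^T)^{1/2}Q$. For $k\le n$ the factors are independent, and $QV$ is the orthogonal projection of $V\subset\mathbf R^n$ on a random $k$-dimensional subspace, read in a random frame. Hence a polytope as in Theorem 1 is also determined, among convex compact subsets of $\mathbf R^n$, by the distribution of its planar shadows. The origin must be marked on each shadow, but the plane of projection need not be known. For the pairs in Theorems 3–4, the proofs give equality of the joint distributions of $(AA^T,AV)$. These pairs therefore have identically distributed orthogonal shadows as well.

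EXAMPLE 1. Let $(\xi_1,\dots,\xi_N)$ be a nondegenerate centered Gaussian vector whose coordinates have distinct variances, and let $(\xi_1',\dots,\xi_N')$ be an independent copy. The convex hull of the $N$ points $(\xi_i,\xi_i')$ is the planar spectrum of a simplex. By Theorem 1, its distribution determines the covariance matrix, among all nondegenerate ones, up to renumbering of the coordinates.

EXAMPLE 2. Let $V\subset L_2[0,1]$ consist of the increasing functions with values in $[0,1]$; compare Example 2 of [1]. It is the closed convex hull of the indicators of the intervals $[1-t,1]$, whose norms are $\sqrt t$. Here $S_k(V)$ is the convex hull of a $k$-dimensional Brownian path. By Theorem 2, the distribution of the four-dimensional Brownian hull arises from no other set, up to congruence. The theorem applies equally to fractional Brownian motion, and to every bounded, mean-square continuous, centered Gaussian process on $[0,1]$ with strictly increasing variance.

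The proofs fall into four topics. Topic 1 is the reduction to a fixed finite dimension (Lemma 1). Topic 2 is the planar spectrum of a polytope. Its sides reveal the inner products within certain quadruples of vertices (Lemma 2), and these quadruples make the polytope rigid (Lemma 3). Topic 3 is the point at which the Gaussian process attains its supremum (Lemma 4); it gives Theorem 2. Topic 4 is the construction of isospectral sets, first by gluing (Lemma 5) and then algebraically. Topics 2 and 4 are independent of each other, and topic 3 is independent of all the rest.

The work on the joint spectrum known to us concerns its volume and related functionals; see [2] for mixed volumes and [3] for concentration of the volume of random projections. Classical geometric tomography [4] reconstructs a body from projections whose directions are known. Closer to our question are problems in which only a distribution is given. Chord-length distributions do not determine a plane convex set [5], whereas the distribution of distances does determine a generic finite configuration [6]. Distributions of width and brightness in three dimensions are studied in [7]. We have not found the present question in the literature.

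Several ideas are borrowed. Lemma 3 rests on a theorem of Izmestiev [8]. The application of that theorem to centrally symmetric polytopes, which is the first step of the lemma, is due to Winter [9]; we use it on the difference body of an arbitrary polytope. Theorem 2 is in the spirit of Gromov's reconstruction of a metric measure space from random distance matrices [10], although two points suffice here. The twist around a cycle in Lemma 5 resembles the construction of Cai, Fürer and Immerman for graphs [11]. The quartics in Theorem 3(d) are those of Ferus, Karcher and Münzner [12], and changing the sign of a Clifford module is a known source of isospectral Riemannian manifolds [13]. The upper bound in Theorem 4 follows directly from a deviation inequality for Gaussian matrices [14]; what is new is that it cannot be improved.

**Lemma 1.** *Suppose that $V$ spans $\mathbf R^n$ and that $V'$ is $k$-isospectral to $V$. Then $V'$ spans a space of dimension $n$, which we identify with $\mathbf R^n$. For every convex compact $K\subset\mathbf R^k$,*
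$$\min\{\|A\|^2:AV=K\}=\min\{\|A\|^2:AV'=K\}.\tag{1}$$
*Here $A$ ranges over $k\times n$ matrices, $\|A\|$ is the Hilbert–Schmidt norm, and $\min\varnothing=\infty$. In particular, $V$ and $V'$ have the same linear images in $\mathbf R^k$.*

PROOF. As $\varepsilon\to0$, the probability that $S_1(V)\subset[-\varepsilon,\varepsilon]$ has exact order $\varepsilon^n$. For a set containing $n+1$ linearly independent vectors it is $O(\varepsilon^{n+1})$. So the span of $V'$ has dimension at most $n$, and interchanging the two sets gives equality.

The set $U_\delta=\{A:d_H(AV,K)<\delta\}$ is open and bounded. By the form of the Gaussian density,
$$\lim_{t\to\infty}-2t^{-2}\log\mathbf P\{d_H(t^{-1}S_k(V),K)<\delta\}=\inf_{A\in U_\delta}\|A\|^2 .$$
As $\delta\to0$, compactness shows that the right side tends to the left side of (1). The same applies to $V'$. ∎

Now let $V\subset\mathbf R^N$, $N\ge2$, be a polytope with at least two vertices, and put $D=V-V$. Each vertex $\delta$ of $D$ has a unique representation $\delta=\theta-\eta$ with $\theta,\eta\in V$. If $x$ exposes $\delta$, then $x$ exposes the vertex $\theta$ of $V$, and $-x$ exposes the vertex $\eta$. To an oriented edge $(\delta_1,\delta_2)$ of $D$, with $\delta_i=\theta_i-\eta_i$, we attach $(\theta_1,\eta_1,\theta_2,\eta_2)$ and call it a *quadruple* of $V$. Repetitions are allowed, and a segment counts as an edge of itself.

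Every edge $[\theta_1,\theta_2]$ of $V$ occurs in a quadruple $(\theta_1,\eta_1,\theta_2,\eta_2)$ such that
$$\eta_1-\eta_2=c(\theta_2-\theta_1),\qquad c\ge0.\tag{2}$$
Indeed, choose $x$ exposing this edge and orthogonal only to those differences of vertices that are parallel to it. Then $-x$ exposes a vertex or a parallel edge, which we write as $[\eta_1,\eta_2]$ so that (2) holds. The face of $D$ exposed by $x$ is $[\theta_1-\eta_1,\theta_2-\eta_2]$. In particular, every vertex of $V$ occurs in some quadruple.

**Lemma 2.** *The distribution of $S_2(V)$ determines the set of Gram matrices of the quadruples of $V$.*

PROOF. Let $x,y$ be independent standard Gaussian vectors in $\mathbf R^N$, and put
$$x_t=x\cos t+y\sin t,\qquad y_t=-x\sin t+y\cos t.\tag{3}$$
The function $H(t)=s_V(x_t)$ is the support function of $S_2(V)$ on the unit circle.

With probability 1, the face of $D$ exposed by $x_t$ is a vertex for all but finitely many $t\in[0,2\pi)$. For each exceptional $t$ it is an edge, which can be oriented so that $\langle\delta_2-\delta_1,y_t\rangle>0$. The exposed vertex then jumps from $\delta_1$ to $\delta_2$. The exceptional $t$ are exactly the points where $H(t)+H(t+\pi)$ is not differentiable. At such a point put
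$$z=\bigl(H'(t-0),\,-H'(t+\pi-0),\,H'(t+0),\,-H'(t+\pi+0)\bigr).$$
In terms of the quadruple of the edge,
$$z=(\langle\theta_1,y_t\rangle,\langle\eta_1,y_t\rangle,\langle\theta_2,y_t\rangle,\langle\eta_2,y_t\rangle).$$
Let $\Lambda(B)$ be the expected number of exceptional $t$ for which $z\in B$, where $B\subset\mathbf R^4$ is a Borel set. The measure $\Lambda$ depends only on the distribution of $S_2(V)$.

To compute $\Lambda$, fix an oriented edge $e=(\delta_1,\delta_2)$ with unit direction $\nu$. Its normal cone $N_e$ has nonempty interior in $\nu^\perp$. For almost every $(x,y)$ there is a unique $t\in[0,2\pi)$ with $\langle\nu,x_t\rangle=0$ and $\langle\nu,y_t\rangle>0$. Take $t$, $p=x_t\in\nu^\perp$ and $q=y_t$ as new variables. This amounts to polar coordinates in the $\nu$-components and a rotation in the others, so
$$\varphi(x)\varphi(y)\,dx\,dy=\langle\nu,q\rangle\,\varphi(p)\varphi(q)\,dt\,dp\,dq,$$
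where $\varphi$ is the standard Gaussian density on $\mathbf R^N$. Up to a null set, the edge is exposed exactly when $p\in N_e$. This condition does not involve $q$, while $z$ depends on $q$ alone. Consequently,
$$\Lambda(dz)=\ell(z)_+\sum_e c_e\,\mathcal N_{\Gamma_e}(dz),\qquad c_e=\frac{2\pi}{\|\delta_2-\delta_1\|}\int_{N_e}\varphi(p)\,dp>0.$$
Here $\ell(z)=z_3-z_4-z_1+z_2$, the matrix $\Gamma_e$ is the Gram matrix of the quadruple of $e$, and $\mathcal N_\Gamma$ is the centered Gaussian measure with covariance $\Gamma$.

Each $\mathcal N_{\Gamma_e}$ is symmetric, and gives no mass to $\{\ell=0\}$ because $\delta_1\ne\delta_2$. Hence $\Lambda$ determines $\sum c_e\mathcal N_{\Gamma_e}$. Centered Gaussian measures with distinct covariances are linearly independent, as one sees by restricting their characteristic functions to a line on which the quadratic forms are distinct. Since all $c_e$ are positive, the set $\{\Gamma_e\}$ is determined. ∎

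We need the following theorem of Izmestiev [8]; see also [9]. Let $D\subset\mathbf R^n$, $n\ge2$, be a polytope with the origin in its interior. For a vector $c=(c_\delta)$ indexed by the vertices of $D$, let $v(c)$ be the volume of $\{x:\langle\delta,x\rangle\le c_\delta\text{ for all }\delta\}$. Then the Hessian $M$ of $v$ at $\mathbf 1=(1,\dots,1)$ exists and has three properties:

(i) $M_{\delta\epsilon}=0$ if the vertices $\delta,\epsilon$ are distinct and not adjacent;

(ii) $M$ has exactly one positive eigenvalue, counted with multiplicity;

(iii) the kernel of $M$ consists exactly of the restrictions of linear functions to the vertices.

**Lemma 3.** *Let $\tau$ map the vertices of a polytope $V$ into a Euclidean space, preserving the Gram matrix of every quadruple. Then $\langle\tau\theta,\tau\eta\rangle=\langle\theta,\eta\rangle$ for all vertices $\theta,\eta$.*

PROOF. For a segment there is nothing to prove. Otherwise, apply Izmestiev's theorem to $D=V-V$ in its own span, of dimension $n\ge2$. Since $D=-D$, the matrix $M$ preserves the spaces of even and of odd functions on the vertices. Since $v$ is homogeneous of degree $n$, we have $\langle M\mathbf 1,\mathbf 1\rangle=n(n-1)v(\mathbf 1)>0$. By (ii), $M$ is therefore negative semidefinite on odd functions.

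For a vertex $\delta=\theta-\eta$ of $D$ put $\Pi\delta=\tau\theta-\tau\eta$. The map $\Pi$ is odd. By hypothesis, $\langle\Pi\delta,\Pi\epsilon\rangle=\langle\delta,\epsilon\rangle$ whenever $\delta$ and $\epsilon$ are equal or adjacent. By (i) and (iii),
$$\sum_{\delta,\epsilon}M_{\delta\epsilon}\langle\Pi\delta,\Pi\epsilon\rangle=\sum_{\delta,\epsilon}M_{\delta\epsilon}\langle\delta,\epsilon\rangle=0 .$$
Each coordinate of $\Pi$ contributes a nonpositive amount to the left side. So each coordinate lies in the kernel of $M$, and by (iii) there is a linear map $L$ with $\Pi\delta=L\delta$.

Take an edge $[\theta_1,\theta_2]$ of $V$ and a quadruple satisfying (2). Vectors with the same Gram matrix satisfy the same linear relations, so (2) also holds for the images under $\tau$. Thus
$$(1+c)(\tau\theta_2-\tau\theta_1)=\Pi\delta_2-\Pi\delta_1=L(\delta_2-\delta_1)=(1+c)L(\theta_2-\theta_1).$$
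The graph of $V$ is connected, so $\tau$ extends to an affine map on the affine hull of $V$.

Now fix a vertex $\theta$. The affine function $\eta\mapsto\langle\tau\theta,\tau\eta\rangle-\langle\theta,\eta\rangle$ vanishes at $\theta$ and at all its neighbors. These points span the affine hull of $V$, so the function vanishes identically. ∎

PROOF OF THEOREM 1. The case of a single point is clear. Let $V$ have at least two vertices, and let $V'$ be $2$-isospectral to it. By Lemma 1, $V'$ is finite-dimensional, and each of its planar linear images is also an image of $V$. Klee's theorem [15] states that a finite-dimensional convex compact set is a polytope if all its two-dimensional projections are polytopes. Hence $V'$ is a polytope, and it is not a point.

By Lemma 2, the quadruples of $V$ and of $V'$ have the same set of Gram matrices. Every vertex occurs in a quadruple, so the vertices of the two polytopes have the same set of norms. Let $\tau\theta'$ be the unique vertex of $V$ with the same norm as the vertex $\theta'$ of $V'$. Then $\tau$ maps the vertices of $V'$ onto those of $V$.

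Each quadruple of $V'$ has the Gram matrix of some quadruple of $V$. Comparing diagonal entries, we see that the latter is the image of the former under $\tau$. By Lemma 3, applied to $V'$, the map $\tau$ preserves all inner products. It therefore extends to a linear isometry taking $V'$ onto $V$. ∎

PROOF OF COROLLARY 1. For (a), exclude the points equidistant from two vertices.

For (b), Lemma 1 allows us to consider only competitors in $\mathbf R^n$. Let $\mathcal F_j$ consist of those $V$ that have a $2$-isospectral $V'\subset\mathbf R^n$ with $d_H(OV',V)\ge1/j$ for all orthogonal $O$. The $2$-determined sets form the complement of $\bigcup_j\mathcal F_j$, and this complement is dense by (a).

It remains to show that $\mathcal F_j$ is closed. Let $V_i\in\mathcal F_j$ converge to $V$, with partners $V_i'$. The partners are uniformly bounded, since
$$\max_{\theta\in V_i'}\|\theta\|\le\sqrt{\pi/2}\;\mathbf E\max\{|z|:z\in S_1(V_i)\}.$$
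Along a subsequence they converge to some $V'$. For every matrix $A$ we have $AV_i\to AV$ and $AV_i'\to AV'$ along that subsequence. So $V'$ is a partner showing that $V\in\mathcal F_j$. ∎

**Lemma 4.** *Let $V$ be the closed convex hull of a compact GB-set $T$. There is a measurable map $\vartheta:E\to T$ with the following properties.*

(a) *$V$ is the closed convex hull of the support of the distribution of $\vartheta$.*

(b) *If $x,y$ are independent with distribution $\gamma$, then, in mean square as $t\to0$,*
$$t^{-1}\bigl(s_V(x\cos t+y\sin t)-s_V(x)\bigr)\to\langle\vartheta(x),y\rangle .$$

PROOF. Choose a sequence $\theta_1,\theta_2,\dots$ dense in $T$. Let $s_j(x)=\max_{i\le j}\langle\theta_i,x\rangle$, attained at $\vartheta_j(x)\in T$. Then $s_j$ increases to a version $s$ of $s_V$. The convergence holds in $L_2$, because bounded Gaussian processes have square-integrable suprema. Any limit point $\theta$ of the sequence $\vartheta_j(x)$ satisfies
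$$s(x+v)\ge s(x)+\langle\theta,v\rangle,\qquad v\in E_0.\tag{4}$$
By convexity and Fubini's theorem, $s$ has partial derivatives in all coordinates at almost every $x$. At such $x$, inequality (4) determines $\theta$. Since $T$ is compact, $\vartheta_j(x)$ converges almost surely to a limit $\vartheta(x)\in T$.

Fix $v\in E_0$. Applying (4) at the point $x+tv$, $t>0$, gives
$$\langle\vartheta(x+tv),v\rangle\ge\frac{s(x+tv)-s(x)}t\ge\langle\theta_i,v\rangle+\frac{\langle\theta_i,x\rangle-s(x)}t .$$
By the Cameron–Martin theorem, $\vartheta(x+tv)$ lies almost surely in the support of the distribution of $\vartheta$. Let $t\to\infty$ through the integers. We find that the supremum of $\langle\cdot,v\rangle$ over this support equals its supremum over $T$. This proves (a).

In the notation (3),
$$s_j(x_t)-s_j(x)=\int_0^t\langle\vartheta_j(x_r),y_r\rangle\,dr .$$
The integrand is continuous in $r$ as an element of $L_2$. It converges in $L_2$ to $\langle\vartheta(x_r),y_r\rangle$, uniformly in $r$, because the mean square of the difference is $\mathbf E\|\vartheta_j-\vartheta\|^2$. Passing to the limit in $j$ and differentiating at $t=0$ gives (b). ∎

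PROOF OF THEOREM 2. Let $V$ be the closed convex hull of $T$, and let $V'$ be $4$-isospectral to it. Apply Lemma 4 to $T$ and to $V'$. We obtain maps $\vartheta,\vartheta'$ whose distributions have compact supports $T_1\subset T$ and $T_1'\subset V'$.

By Lemma 4(b), the four variables
$$Z_{ij}=\langle\vartheta(x_i),x_{2+j}\rangle,\qquad i,j=1,2,$$
are limits of difference quotients of the support function of $S_4(V)$. Their joint distribution is thus the same for $V$ and $V'$.

Let $\Gamma$ be the Gram matrix of $\vartheta(x_1),\vartheta(x_2)$. Given $x_1,x_2$, the two columns of $Z$ are independent with distribution $\mathcal N_\Gamma$. Hence for every real $2\times2$ matrix $\Xi$,
$$\mathbf E\exp\bigl(i\operatorname{tr}(\Xi^TZ)\bigr)=\mathbf E\exp\bigl(-\tfrac12\operatorname{tr}(\Gamma\,\Xi\Xi^T)\bigr).$$
The matrices $\Xi\Xi^T$ fill the positive semidefinite cone. So the Laplace transform of $\Gamma$, and with it the distribution of $\Gamma$, is the same for $V$ and $V'$.

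Comparing supports, we see that pairs from $T_1$ and pairs from $T_1'$ have the same set of Gram matrices. Send each point of $T_1'$ to the unique point of $T_1$ with the same norm. This map is onto and preserves inner products. It extends to a linear isometry, which takes $V'$ onto $V$ by Lemma 4(a). ∎

We turn to the construction of isospectral sets. Fix integers $n\ge3$ and $d\ge1$, an angle $\alpha\in(0,\pi/2)$ and a number $\lambda>1$. Put $\beta=\sin\alpha\cos\alpha$, and assume that
$$k(1+2\beta)\lambda^2\le n.\tag{5}$$
Regard $\mathbf R^{dn}$ as the sum of $n$ blocks $\mathbf R^d\otimes e_i$. For an orthogonal $d\times d$ matrix $R$, define isometric embeddings $U_i:\mathbf R^d\to\mathbf R^{dn}$ by
$$U_ia=\cos\alpha\;a\otimes e_i+\sin\alpha\;a\otimes e_{i+1}\qquad(i<n),$$
$$U_na=\cos\alpha\;a\otimes e_n+\sin\alpha\;Ra\otimes e_1 .$$
Let $L_i(R)$ be the range of $U_i$. Let $O_j$ act as $R$ on the blocks $1,\dots,j$ and as the identity on the others. Directly from the definitions,
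$$O_jL_i(I)=L_i(R)\qquad\text{for } i\ne j.\tag{6}$$

Take an origin-symmetric convex body $B$ that contains the unit ball, lies in the open ball of radius $\lambda$, and is invariant under all the $O_j$. For $J\subset\{1,\dots,n\}$, let $V_J(R)$ be the convex hull of $B$ and the spheres of radius $\lambda$ in the subspaces $L_i(R)$, $i\in J$. Define $V_J(I)$ in the same way, with the same $B$. We omit the subscript when $J=\{1,\dots,n\}$.

**Lemma 5.** (a) *If $R$ fixes every block of $\theta\in\mathbf R^{dn}$, then $V(I)-\theta$ and $V(R)-\theta$ are $k$-isospectral.*

(b) *If $R\ne I$, then no translate of $V(I)$ is congruent to a translate of $V(R)$.*

PROOF. We have $U_i^TU_{i+1}=\beta I$ for $i<n$ and $U_n^TU_1=\beta R^T$. Also $U_i^TU_j=0$ when $i,j$ are distinct and not neighbors on the $n$-cycle. So the projections $P_i=U_iU_i^T$ have a sum of operator norm at most $1+2\beta$.

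Let $A$ be any $k\times dn$ matrix, and let $P$ be the orthogonal projection on its row space. By (5),
$$\sum_i\operatorname{tr}(PP_i)\le k(1+2\beta)\le n\lambda^{-2}.$$
Hence $\operatorname{tr}(PP_i)\le\lambda^{-2}$ for some $i$. If $u\in L_i(R)$ and $\|u\|=\lambda$, then $\|Pu\|\le1$, and so $Au=APu\in AB$. Thus the $i$-th sphere has no effect on the image: $AV_{J\cup\{i\}}(R)=AV_J(R)$ for all $J$. Pairing the subsets that differ only in $i$, we obtain for every bounded measurable $\Phi$
$$\sum_J(-1)^{|J|}\,\Phi\bigl(AA^T,\;A(V_J(R)-\theta)\bigr)=0.\tag{7}$$
The same identity holds with $I$ in place of $R$.

Take expectations for Gaussian $A$. If $J$ omits an index $j$, then by (6) the map $O_j$ takes $V_J(I)-\theta$ onto $V_J(R)-\theta$. So the corresponding terms of the two identities (7) have equal expectations. The terms with $J=\{1,\dots,n\}$ must then have equal expectations too. This proves (a).

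Both bodies are symmetric about the origin, so a congruence of translates would give an orthogonal map of $V(I)$ onto $V(R)$. The points of norm $\lambda$ in either body are exactly the $n$ spheres. The map would therefore match the subspaces $L_i(I)$ with the $L_i(R)$. Since only neighbors on the cycle fail to be orthogonal, it would preserve their cyclic order up to reversal. It would then preserve
$$\operatorname{tr}(P_1P_2\cdots P_n)=\beta^n\operatorname{tr}R .$$
But $\operatorname{tr}R=d$ only for $R=I$. ∎

PROOF OF THEOREM 3. (a) We may assume that $V$ spans $\mathbf R^n$ with $n\geq1$, and replace $k$ by $n$. Let $V'\subset\mathbf R^n$ be $n$-isospectral to $V$. The mean volume of $\operatorname{conv}(AV\cup-AV)$ is $\mathbf E|\det A|$ times the volume of $\operatorname{conv}(V\cup-V)$. So this last volume is the same for $V$ and $V'$, and it is positive. By (1) with $K=V$, there is a matrix $A_0$ with $A_0V'=V$ and $\|A_0\|^2\le n$. Equality of the volumes gives $|\det A_0|=1$. By the equality case of the inequality between arithmetic and geometric means, $A_0$ is orthogonal.

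(b) Take $n=k+1$, $d=1$ and $R=-1$. Choose $\alpha$ so small, and $\lambda$ so close to 1, that (5) holds. For $B$ take a polytope that approximates the ball and is invariant under sign changes of the coordinates. Apply Lemma 5 with $\theta=0$.

(c) Keep $n,\alpha,\lambda$ as in (b), take $d=k+2$, and let $B$ be the unit ball. The body is $V(I)$. Given $\theta\in\mathbf R^{dn}$, its $n$ blocks lie in a hyperplane of $\mathbf R^d$. Let $R$ be the reflection in that hyperplane, and apply Lemma 5.

(d) Put $l=2^{m-1}$. There are symmetric orthogonal $l\times l$ matrices $P_1,\dots,P_{m-1}$ that anticommute in pairs. For example, take
$$P_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-1-i)}.$$
Since $4$ divides $m-1$, the matrix $P_m=P_1\cdots P_{m-1}$ is also symmetric and orthogonal, and it anticommutes with the others. Moreover $P_1\cdots P_m=I$. On $\mathbf R^n$, $n=2l$, put
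$$Q_i^\pm=P_i\oplus(\pm P_i),\qquad F^\pm(x)=\sum_{i=1}^m\langle Q_i^\pm x,x\rangle^2 .$$
For small $\varepsilon>0$ the functions $(\|x\|^4+\varepsilon F^\pm(x))^{1/4}$ are analytic off the origin and $C^2$-close to $\|x\|$ near the unit sphere. They are therefore the support functions of symmetric bodies $V^\pm$ with analytic, positively curved boundaries.

We first show that $V^+$ and $V^-$ are $k$-isospectral. Write $A=(X,Y)$ with independent Gaussian $k\times l$ blocks. The set $AV^\pm$ is the same function, for either sign, of the matrices
$$AA^T=XX^T+YY^T,\qquad AQ_i^\pm A^T=XP_iX^T\pm YP_iY^T .$$
It suffices to show that the joint distribution of $YY^T,YP_1Y^T,\dots,YP_mY^T$ is unchanged when the last $m$ matrices change sign. By the Cramér–Wold theorem we need only consider linear combinations
$$\operatorname{tr}(T_0YY^T)+\sum_{i=1}^m\operatorname{tr}(T_iYP_iY^T)\tag{8}$$
with symmetric $k\times k$ matrices $T_i$. As $m>k(k+1)/2$, there is a unit vector $c\in\mathbf R^m$ with $\sum_{i\geq1} c_iT_i=0$. The matrix $W=\sum c_iP_i$ is symmetric and orthogonal, and $WP_iW=2c_iW-P_i$. Replacing $Y$ by $YW$ does not change its distribution. It leaves the first term of (8) fixed and changes the sign of the sum, as required.

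Next we show that the bodies are not congruent. Drop the superscript for a moment. For a symmetric $n\times n$ matrix $S$,
$$\operatorname{tr}\bigl(S\,\nabla^2F(x)\bigr)=4\langle\mathcal T(S)x,x\rangle,\qquad\mathcal T(S)=\sum_i\bigl(\operatorname{tr}(SQ_i)\,Q_i+2Q_iSQ_i\bigr).$$
Thus the self-adjoint operator $\mathcal T$ on symmetric matrices is determined by $F$. We have $\operatorname{tr}(Q_iQ_j)=n\delta_{ij}$ and $\mathcal T(Q_j)=(n+4-2m)Q_j$. On the orthogonal complement of the $Q_j$, the norm of $\mathcal T$ is at most $2m$. Since $n=2^m$ and $m\ge5$, we have $n+4-2m>2m$. Hence the span of the $Q_j$ is the top eigenspace of $\mathcal T$.

If $F^-\circ O=F^+$ for an orthogonal $O$, it follows that $O^TQ_i^-O=\sum_jC_{ij}Q_j^+$ for an orthogonal $m\times m$ matrix $C$. A product of anticommuting matrices equals its own antisymmetrization, so
$$O^TQ_1^-\cdots Q_m^-\,O=(\det C)\,Q_1^+\cdots Q_m^+=\pm I .$$
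But $Q_1^-\cdots Q_m^-=I\oplus(-I)$, because $m$ is odd. This is a contradiction. ∎

PROOF OF THEOREM 4. The deviation inequality of [14] states that, for a standard Gaussian $k\times n$ matrix $A$ and a bounded set $T\subset\mathbf R^n$,
$$\mathbf E\sup_{v\in T}\bigl|\,\|Av\|-\sqrt k\,\|v\|\,\bigr|\le C_0\,\mathbf E\sup_{v\in T}|\langle v,x\rangle|,$$
with an absolute constant $C_0$. By monotone convergence it holds for the set of differences of a countable dense subset of $V$. The right side is then $2C_0\mathcal M_1(V)$. The Gromov–Hausdorff distance is at most half the distortion of any correspondence between dense subsets, so
$$\mathbf E\,d_{GH}\bigl(V,k^{-1/2}S_k(V)\bigr)\le C_0\mathcal M_1(V)/\sqrt k .$$
The same holds for $V'$. The two spectra have the same distribution, and hence $\mathcal M_1(V')=\mathcal M_1(V)$. The triangle inequality gives the upper bound.

For the lower bound use Lemma 5 with $n=6k$, $d=1$, $\beta=1/4$, $\lambda=2$, and $B$ the unit ball. Each of the $k$-isospectral bodies $V(1),V(-1)$ is the convex hull of $B$ and $2n$ points of norm 2, which we call tips. The distance between two tips of either body is one of $0,\sqrt6,\sqrt8,\sqrt{10},4$. These numbers differ from one another by more than $0.3$.

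Suppose that some correspondence between the bodies has distortion $\rho<1/60$. Let $p,p'\in V(-1)$ correspond to opposite tips of $V(1)$. Then $\|p-p'\|\ge4-\rho$, and so $\|p\|\ge2-\rho$. Write $p$ as a convex combination of a point of $B$ and the tips $a$, the latter with weights $t_a$. The inner product of any two of these points is at most 2, except that a tip has inner product 4 with itself. Hence
$$4-4\rho\le\|p\|^2\le2+2\sum_at_a^2\le2+2\max_at_a .$$
Some weight is therefore at least $1-2\rho$, and $p$ lies within $8\rho$ of a tip.

We obtain a map from the tips of $V(1)$ to the tips of $V(-1)$ that changes distances by at most $17\rho<0.3$. It must preserve distances exactly, so it is bijective and preserves inner products. It then extends to an orthogonal map of $V(1)$ onto $V(-1)$, contrary to Lemma 5(b). Thus $d_{GH}(V(1),V(-1))\ge1/120$. Both bodies lie in the ball of radius 2, so $\mathcal M_1\le2\sqrt{6k}$. Since $240\sqrt6<600$, the lower bound follows. ∎

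REMARK 3. We do not know whether the number 4 in Theorem 2 can be lowered. In particular, we do not know whether the set in Example 2 is determined by the planar Brownian hull. The proof of Lemma 2 does not carry over directly, since it uses the finiteness of a mixture of Gaussian measures.
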